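# Performative Prediction with Neural Networks and Best-Responding Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining is known to reach a single stable model when the data distribution depends on the model with a small Lipschitz constant. When people best respond to an unrestricted predictor, no such constant exists: their moves depend on its gradient and their density on its Hessian. We show that retraining is then governed by a sign. Call a population *adversely selected* if, among agents with the same features, those most able to game have below-average outcomes. Consider a smooth population with strict adverse selection and quadratic costs. Below a manipulation strength that does not depend on the model class, we prove that exactly one function is performatively stable, and that it beats every other function on the data which that other function induces. Every learner with no regret against it therefore converges to it. In particular, stochastic gradient descent on a wide neural network reaches it to any accuracy. If instead ability and outcome are positively correlated anywhere, arbitrarily weak manipulation supports nearly stable predictors that lie a constant distance apart. Even under adverse selection, repeated risk minimization can oscillate with an amplitude that stays constant as manipulation vanishes.

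## 1 INTRODUCTION

A deployed model changes the data on which its successor is trained. Perdomo et al. (2020) named this problem *performative prediction* and asked when retraining settles on a *stable* model, one that is optimal for the distribution it creates. The standard example is strategic manipulation (Hardt et al., 2016), in which applicants pay to change their features in order to raise their scores.

Mofakhami, Mitliagkas and Gidel (2023) brought neural networks into this theory by working with prediction functions in place of parameters. They assume that the distribution is Lipschitz in the predictions with respect to the $\chi^2$ divergence. They show that a Wasserstein version of this assumption is insufficient, and ask how far their assumptions can be relaxed. The question matters because best responses violate them. A tiny peak in a predictor gathers nearby agents onto a single point, and the $\chi^2$ divergence becomes infinite.

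We study exact best responses to unrestricted predictors. To see what can replace a Lipschitz condition, add a narrow bump to a predictor. The agents who move onto it are those who find gaming easiest. If their outcomes are worse than average, the new data contradict the bump. If their outcomes are better, the new data confirm it. Making manipulation more expensive does not weaken either effect, because an expressive model can make the bump narrower. Our results turn this observation into a global convergence theorem and a converse.

### 1.1 Background

The contraction theorem of Perdomo et al. (2020) concerns repeated risk minimization (RRM), which refits the model to the most recent distribution. It needs a smooth loss that is strongly convex in the parameters, and a distribution map with small Wasserstein sensitivity.

Mofakhami et al. (2023) need strong convexity only in the predictions. They assume that $\chi^2(\mathcal D(g),\mathcal D(f))$ is at most a small multiple of $\|f-g\|^2$, together with bounds on norm ratios and on the gradient of the loss. RRM then contracts on convex classes. On a class that approximates the relevant regression functions, it approaches the predictor that is stable among all measurable functions. That predictor is our target too.

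### 1.2 Our contributions

**Theorem 1 (Informal).** *Let a smooth population best respond with quadratic costs, and let manipulation be sufficiently weak.*

- *If the agents most able to game have strictly below-average outcomes, exactly one function is stable. Every learner with no regret against it converges to it in time average, and so do the induced distributions. The admissible strength of manipulation does not depend on the model class.*
- *For each such population, RRM oscillates with constant amplitude on some convex class that contains the stable predictor.*
- *If ability and outcome are positively correlated at even one point, there are nearly stable predictors a constant distance apart, and gradient descent can be driven away from the true regression function.*

Section 2 states the positive result. It also gives two versions that hold at any strength of manipulation, one of them for arbitrary costs. Section 3 proves the converse, and Section 4 applies the result to stochastic gradient descent on neural networks.

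The proof rests on a single inequality, valid for every predictor however irregular. We obtain it by grouping agents according to where they stand at equilibrium and comparing their choices across abilities.

### 1.3 Related work

Khorsandi et al. (2025) sharpen the $\chi^2$ analysis, still for convex classes and bounded sensitivity. Li and Wai (2024) treat non-convex losses under Lipschitz shifts and obtain approximate stationarity. Hardt (2026) allows strong feedback when retraining is an affine map and all induced feature distributions have the same null sets. In general, finding a stable model is PPAD-hard just beyond the contraction threshold (Anagnostides et al., 2026).

The closest results are those of Farina and Perdomo. They show that the iterates of any no-regret learner form a stable *mixture*, for any distribution map (2026a). They reduce suitable mixtures to a single model when the Lipschitz constant is at most the classical threshold (2026b). We use their online-to-batch step, and show that the mixture collapses to one predictor in a setting with no Lipschitz bound. To our knowledge, this is the first global convergence guarantee to a unique stable predictor under exact best responses to unrestricted nonlinear predictors.

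Describing an agent by natural features and a gaming ability follows Frankel and Kartik (2019). Frankel and Kartik (2022) and Ball (2025) analyze linear rules in such models. Jagadeesan et al. (2021) show that non-strategic agents can destroy stability for threshold classifiers. For real-valued predictors we find that they help to ensure uniqueness.

Several of our ingredients are classical. The selection condition is a form of expectation dependence (Wright, 1987). The monotonicity in Lemma 1 is the usual revealed-preference argument (Myerson, 1981). Theorem 3(a) adapts the signaling equilibrium of Spence (1973). Our main inequality is a global form of evolutionary stability (Maynard Smith and Price, 1973). Related properties yield convergence of learning in continuous games (Mertikopoulos and Zhou, 2019) and in a class of signaling games (Sahitaj et al., 2026).

## 2 FRAMEWORK AND MAIN RESULTS

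An agent is a random tuple $(x,s,a,y)$, with natural features $x\in\mathcal X$, a cost type $s$, a gaming ability $a\in[0,1]$ and an outcome $y\in[0,1]$. All spaces are standard Borel. Presenting the features $\xi$ costs $c_s(x,\xi)\in[0,\infty]$, where $c_s(x,x)=0$. We fix a version $m:\mathcal X\to[0,1]$ of $\mathbb E[y\mid x]$ and write $\|f\|^2=\mathbb E f(x)^2$.

**Definition 2.1 (Response).** Facing $f$, an agent presents
$$x_f\in\arg\max_{\xi}\ \{a f(\xi)-c_s(x,\xi)\},\qquad\text{with } x_f=x\text{ if }a=0 .$$
A *predictor* is a bounded measurable function $f$ together with a measurable selection $(x,s,a)\mapsto x_f$. The learner observes only $(x_f,y)$, whose law is $\mathcal D(f)$.

**Definition 2.2 (Stability).** Let $R(g;f)=\mathbb E(g(x_f)-y)^2$, and let $Gf$ be the regression function of $\mathcal D(f)$. With the infimum taken over all measurable functions, define
$$\operatorname{gap}(f)=R(f;f)-\inf_gR(g;f)=\mathbb E\big[(f-Gf)(x_f)^2\big].$$
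The predictor $f$ is *performatively stable* if $\operatorname{gap}(f)=0$.

**Definition 2.3 (Retraining).** RRM on a class $\mathcal F$ takes $f_{t+1}\in\arg\min_{g\in\mathcal F}R(g;f_t)$. An *online learner* chooses $f_t$ from past data and then observes one fresh sample $(z_t,y_t)\sim\mathcal D(f_t)$. Its regret against $g$ is
$$\operatorname{Reg}_T(g)=\mathbb E\sum_{t=1}^T\big[(f_t(z_t)-y_t)^2-(g(z_t)-y_t)^2\big]=\sum_{t=1}^T\mathbb E\big[R(f_t;f_t)-R(g;f_t)\big].\tag{1}$$

### 2.1 Assumptions

**Assumption 1 (A1) [Adverse selection with margin $\gamma\ge0$].** For every $t>0$, almost surely,
$$\mathbb E\big[(m(x)-y)\mathbf 1\{a\ge t\}\mid x,s\big]\ \ge\ \gamma\,\mathbb P(a\ge t\mid x,s).$$

With a single cost type, this says $\mathbb E[y\mid x,a\ge t]\le m(x)-\gamma$. An example is a platform on which the accounts that tune their posts to the filter are more often spammers. The condition holds with $\gamma=0$ whenever $(s,a)$ and $y$ are independent given $x$, and in particular when all agents share one cost and one ability. A positive margin forces some agents to be non-strategic.

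**Assumption 2 (A2) [Quadratic costs of strength $\epsilon$].** The feature space is the torus $\mathbb R^d/\mathbb Z^d$. The cost type is a symmetric matrix $A$ with $0\prec A\preceq I$, and
$$c_A(x,\xi)=\frac{|\xi-x|_A^2}{2\epsilon},\qquad |v|_A^2=v^\top A^{-1}v\ \ge\ |v|^2 .$$

The torus serves to avoid boundaries. We regard functions on it as periodic, and moves as vectors in $\mathbb R^d$. Under A2, every bounded upper semicontinuous function is a predictor. If $f$ takes values in $[0,1]$, nobody moves farther than $\sqrt{2\epsilon}$.

**Assumption 3 (A3) [Smooth population].** Write $\tau=(A,a)$. The pair $(x,\tau)$ has a density $p(x,\tau)$ with respect to $dx\otimes\nu(d\tau)$, where $\nu$ is a probability measure with $\nu(a>0)>0$. The functions $\log p$ and $\mu(x,\tau)=\mathbb E[y\mid x,\tau]$ are bounded and smooth in $x$, and each of their $x$-derivatives is bounded uniformly in $\tau$.

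None of these assumptions restricts the predictors. Unnamed constants and $O(\cdot)$ terms may depend on the population, but never on $\epsilon$.

### 2.2 Convergence of retraining

**Theorem 2.**

*(a) Under A1, for arbitrary costs, every predictor $f$ satisfies*
$$R(f;f)-R(m;f)\ \ge\ \mathbb E\big(f(x_f)-m(x)\big)^2-2\,\mathbb E|m(x_f)-m(x)| .\tag{2}$$

*(b) Assume A2, with any $\epsilon>0$. Let $f^*$ be a $C^2$ stable predictor with $|\nabla f^*|\le L$ and $\|\nabla^2f^*\|\le\beta$, and write $z=x_{f^*}$. Suppose that, for some $\gamma^*\ge2\epsilon(\beta+2L^2)$ and all $t>0$,*
$$\mathbb E\big[(f^*(z)-y)\mathbf 1\{a\ge t\}\mid z,A\big]\ \ge\ \gamma^*\,\mathbb P(a\ge t\mid z,A).\tag{3}$$
*Then every predictor $f$ satisfies*
$$R(f;f)-R(f^*;f)\ \ge\ \tfrac12\,\mathbb E\big[(f-f^*)(x_f)^2\big]+\frac{\gamma^*}{2\epsilon}\,\mathbb E|x_f-x_{f^*}|^2 .\tag{4}$$

*(c) Assume A1 with $\gamma>0$, A2 and A3. There is $\epsilon_0>0$, depending only on the population, such that for every $\epsilon\le\epsilon_0$ there is a stable predictor $f^*$ with $\|f^*-m\|_{C^2}=O(\epsilon)$. Every predictor $f$ satisfies*
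$$R(f;f)-R(f^*;f)\ \ge\ \frac\gamma2\,\mathcal E(f),\qquad \mathcal E(f):=\|f-f^*\|^2+\frac1{2\epsilon}\,\mathbb E|x_f-x_{f^*}|^2 .\tag{5}$$
*Hence every stable predictor equals $f^*$ almost everywhere and induces the same distribution. Moreover, every online learner satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(f_t)\ \le\ \frac{2\operatorname{Reg}_T(f^*)}{\gamma T}.\tag{6}$$

The second term of $\mathcal E(f)$ controls the squared Wasserstein-2 distance between $\mathcal D(f)$ and $\mathcal D(f^*)$. Inequality (6) requires no convexity of the model class and no closeness of the initialization. The learner does not need to know the costs.

In part (a), the last term vanishes when $m$ depends only on features that cannot be manipulated. Learners with no regret against $m$ then converge to $m$ at every strength of manipulation. For quadratic costs and $[0,1]$-valued predictors, the same term is at most $2\operatorname{Lip}(m)\sqrt{2\epsilon}$, in every dimension.

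*Proof sketch.* Consider the agents of cost type $A$ who stand at $z$ when $f^*$ is deployed. They started from different points, but after completing the square they all face the same decision problem, up to the value of $a$. The gain that they extract from a new predictor $f$ therefore increases with $a$. By (3), the largest gains go to agents whom $f^*$ already overrates, which costs $f$ accuracy. A gain is at least the squared length of the move divided by $2\epsilon$, so this loss of accuracy absorbs the error terms and gives (4).

For (c), the equation $f=Gf$ is a fully nonlinear second-order partial differential equation. Adverse selection makes it elliptic, and we solve it near $m$. Full proofs are in the Supplementary Materials. $\square$

**Remark 1.** In (c), $f^*$ is also nearly performatively optimal among all predictors. Let $L=\|\nabla f^*\|_\infty$ and $u^2=\mathbb E|x_f-x_{f^*}|^2$. Then $R(f^*;f)\ge R(f^*;f^*)-2Lu$, so (5) gives
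$$R(f;f)\ \ge\ R(f^*;f^*)-2Lu+\frac{\gamma u^2}{4\epsilon}\ \ge\ R(f^*;f^*)-\frac{4L^2\epsilon}{\gamma}.$$

**Remark 2.** Exact uniqueness can fail when $\gamma=0$. Let $a=1$, $A=I$ and $m\equiv\frac12$, and let $S$ be a closed set at distance less than $\sqrt\epsilon$ from every point. Facing $\frac12\mathbf 1_S$, every agent moves to $S$. This predictor is therefore stable for every such $S$.

### 2.3 Failure of RRM

Theorem 2 cannot be obtained by showing that RRM contracts.

**Proposition 1.** *Under the assumptions of Theorem 2(c), there is $c>0$ such that the following hold.*

*(a) For every sufficiently small $\epsilon$, there is a line segment $\mathcal F$ of $C^2$ predictors, centered at $f^*$, whose endpoints are at distance at least $c$. From every initialization other than $f^*$, RRM on $\mathcal F$ eventually alternates between the endpoints.*

*(b) Suppose also that $x$ is uniform and independent of $(A,a,y)$. Along a sequence $\epsilon\to0$, there are smooth predictors with $Gf_1=f_2$, $Gf_2=f_1$ and $\|f_1-f_2\|\ge c$. They form a cycle of RRM on every class of continuous functions that contains them.*

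Here the loss is strongly convex, the stable predictor is unique, and agents move by only $O(\sqrt\epsilon)$. The data push a narrow bump in the right direction, but a full refit overshoots.

## 3 NECESSITY OF ADVERSE SELECTION

Under A2 and A3, fix a unit vector $e$. The quantity $\alpha=a\,e^\top Ae\in[0,1]$ is an agent's mobility in the direction $e$. Define
$$\bar\alpha(z)=\mathbb E[\alpha\mid x=z],\qquad C(z)=\operatorname{Cov}(\alpha,y\mid x=z).$$
Assumption A1 implies $C\le0$.

**Theorem 3.**

*(a) Suppose that A1 fails with $\gamma=0$. Append a binary feature whose natural value is $0$ for everybody, and let $m$ ignore it. There are costs under which only this feature can change, and a stable predictor $f$ with $\mathbb E(f(x_f)-m(x))^2>0$. In particular, (2) fails.*

*(b) Assume A2 and A3, and suppose $C(z_0)>0$ for some $z_0$ and $e$. There are constants $c,\theta_0,b_0>0$ such that, for all sufficiently small $\epsilon$:*

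1. *$\operatorname{gap}(m)=O(\epsilon^2)$, and there is a smooth $f_\epsilon$ with $\operatorname{gap}(f_\epsilon)=O(\epsilon^{1/3})$ and $\|f_\epsilon-m\|\ge c$.*
2. *There is a linear model $f_\theta=m+\theta h$, with $|h|\le1$ and $\|h\|\ge c$, on which the gradient flow $\dot\theta=-\partial_{\theta'}R(f_{\theta'};f_\theta)|_{\theta'=\theta}$ drives $|\theta|$ up to $\theta_0$ from every start with $b_0\epsilon\le|\theta|\le\theta_0$.*

Part (a) shows that A1 is exactly the condition under which (2) holds for all costs and all added uninformative features. Part (b) shows that a positive correlation rules out (5), for any center $f^*$ and any positive constant independent of $\epsilon$.

The results cover all cases when agents are either strategic or not, that is, when $A=I$ and $a$ takes exactly the values $0$ and $1$. Let $\delta(x)$ be the mean outcome of the non-strategic agents at $x$ minus that of the strategic ones. For small $\epsilon$:

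| Population | Conclusion |
|---|---|
| $\delta>0$ everywhere | There is one stable predictor, and learners with no regret against it converge to it. |
| $\delta\ge0$ everywhere | Learners with $[0,1]$-valued predictors and no regret against $m$ score agents within $O(\sqrt\epsilon)$ of $m(x)$ in long-run mean squared error. |
| $\delta<0$ somewhere | Nearly stable predictors lie a constant distance apart. |

## 4 TRAINING NEURAL NETWORKS

By (6), any regret bound becomes a convergence rate. We spell this out for greedy deployment. The learner deploys $f_{\theta_t}$, observes one agent, and takes a projected gradient step on that agent's squared error.

**Theorem 4.** *Work under the assumptions of Theorem 2(c), with $\epsilon\le\epsilon_0$. Let $\Theta$ be the ball of radius $B$ around $\theta_1$. Suppose that $f_\theta(x)$ is continuous in $x$ and $C^2$ in $\theta$, and that on $\Theta$*
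$$|f_\theta(x)-y|\le M,\qquad\|\nabla_\theta f_\theta(x)\|\le\Gamma,\qquad\|\nabla^2_\theta f_\theta(x)\|\le\Lambda .$$
*Suppose that some $\theta^\circ\in\Theta$ has $\|f_{\theta^\circ}-f^*\|_\infty\le\kappa\le1$. Then projected stochastic gradient descent with step size $B/(2M\Gamma\sqrt T)$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E(f_{\theta_t})\ \le\ \frac2\gamma\Big(\frac{2M\Gamma B}{\sqrt T}+4M\Lambda B^2+3\kappa\Big).\tag{7}$$

*In particular, let $\phi(x)=(1,\cos2\pi x_1,\sin2\pi x_1,\dots,\cos 2\pi x_d,\sin2\pi x_d)/\sqrt{d+1}$. For even $W$, consider*
$$f_\theta(x)=\frac1{\sqrt W}\sum_{j=1}^W(-1)^j\tanh\big(w_j^\top\phi(x)\big),$$
*initialized with independent standard Gaussian pairs $w_{2j-1}=w_{2j}$. For every $\kappa\in(0,1]$ there is $B$ such that, with probability tending to one as $W\to\infty$, the hypotheses hold with $M=B+1$, $\Gamma=1$ and $\Lambda=W^{-1/2}$.*

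Thus, at a fixed strength of manipulation, gradient descent reaches the stable predictor to any accuracy.

Other architectures can be handled at a higher computational cost. Suppose that a $[0,1]$-valued class of continuous networks has a uniform $1/T$-net of size $N$ and approximates $f^*$ uniformly within $\kappa$. Exponentially weighted averaging has regret at most $2\log N$ against the net (Cesa-Bianchi and Lugosi, 2006, Chapter 3). By (6), its average error is $O((1+\log N)/T+\kappa)$.

## 5 DISCUSSION AND FUTURE WORK

For expressive models, weak manipulation does not make retraining safe. What matters is whether the agents who exploit a feature of the model confirm it or contradict it. When they contradict it, incremental training converges even where complete refitting does not.

The results have limits. The threshold $\epsilon_0$ is not explicit and may depend on the dimension. For stronger manipulation of informative features, Theorem 2(b) gives a criterion but does not construct $f^*$. For quadratic costs with more than two ability levels, there are populations that violate A1 and have no positive covariance, and we do not classify them. The efficient guarantee in Theorem 4 concerns networks that stay close to their linearization. A regret bound for feature learning would extend it immediately through (6). Agents whose actions also change their outcomes are outside our model.

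## 6 SOCIETAL IMPACT

Theorem 3 describes a risk. Where gaming ability correlates with good outcomes, as it may when both reflect wealth, retraining can turn meaningless patterns into costly signals. The resulting model looks calibrated on its own data, so a calibration audit would not reveal the problem. Assumption A1 is a property to be checked in each application, and stability alone says nothing about fairness.

---

# Supplementary Materials

## A PROOF OF THEOREMS

### A.1 Two lemmas on responses

The first lemma needs no regularity.

**Lemma 1.** *Let $k$ be real-valued, let $c\ge0$, and let $c(\xi_0)=0$. For each $t\in(0,1]$, let $\xi_t$ maximize $tk(\xi)-c(\xi)$. Put $K(t)=k(\xi_t)-k(\xi_0)$ for $t\in[0,1]$. Then $K$ is nondecreasing and $K(t)\ge c(\xi_t)$.*

*Suppose that random variables $a\in[0,1]$ and $r\in[-1,1]$ satisfy $\mathbb E[r\mathbf 1\{a\ge t\}]\ge\gamma\,\mathbb P(a\ge t)$ for all $t>0$. Then*
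$$\mathbb E[rK(a)]\ge\gamma\,\mathbb E K(a).$$

*Proof.* For $t>0$, comparing $\xi_t$ with $\xi_0$ gives $tK(t)\ge c(\xi_t)\ge0$. Hence $K(t)\ge c(\xi_t)\ge0=K(0)$. For $0<t<t'$, adding the two optimality inequalities between $\xi_t$ and $\xi_{t'}$ gives $(t'-t)(K(t')-K(t))\ge0$.

For $u>0$, the set $\{K>u\}$ is therefore either $[t,1]$ with $t>0$, or $(t,1]$ with $t\ge0$. The second kind is empty or an increasing union of sets of the first kind. In all cases $\mathbb E[(r-\gamma)\mathbf 1\{K(a)>u\}]\ge0$. Integrating over $u$ finishes the proof. $\square$

We apply this lemma to conditional laws. Both sides of A1 and of (3) are left-continuous in $t$, so these inequalities hold for all $t$ outside a single null set.

The second lemma computes $Gf$ for smooth $f$. Under A2 and A3, for $v\in\mathbb R^d$ and symmetric $V$ with $\|V\|\le\frac12$, define
$$\Phi(z,v,V)=\frac{\int(\mu p)(z-aAv,\tau)\det(I-aAV)\,\nu(d\tau)}{\int p(z-aAv,\tau)\det(I-aAV)\,\nu(d\tau)} .$$
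The denominator is bounded below, so $\Phi$ is smooth with bounded derivatives.

**Lemma 2.** *If $f\in C^2$ and $\epsilon\|\nabla^2f\|_\infty\le\frac12$, then $(x_f,\tau)$ has the density*
$$p_f(z,\tau)=p\big(z-\epsilon aA\nabla f(z),\tau\big)\det\big(I-\epsilon aA\nabla^2f(z)\big),\tag{8}$$
*which lies between two positive constants. Furthermore,*
$$Gf(z)=\Phi\big(z,\epsilon\nabla f(z),\epsilon\nabla^2f(z)\big).\tag{9}$$
*With $Q(z)=\mathbb E[(m(x)-y)\,aA\mid x=z]$, we have*
$$\Phi(z,0,0)=m(z),\qquad D_V\Phi(z,0,0)[V]=\operatorname{tr}(Q(z)V),\tag{10}$$
$$\Phi(z,0,\lambda ee^\top)=m(z)-\frac{\lambda C(z)}{1-\lambda\bar\alpha(z)}\qquad(|\lambda|\le\tfrac12).\tag{11}$$

*Proof.* Each agent's objective is strongly concave on $\mathbb R^d$. Its maximizer $z$ is characterized by $x=z-\epsilon aA\nabla f(z)$. The right side is the identity minus a periodic contraction, so it is a $C^1$ diffeomorphism of the torus. A change of variables gives (8). Given $(z,\tau)$, the mean outcome is $\mu(z-\epsilon aA\nabla f(z),\tau)$, which gives (9). Finally, (10) follows from $\det(I-aAV)=1-a\operatorname{tr}(AV)+O(\|V\|^2)$, and (11) from $\det(I-\lambda aAee^\top)=1-\lambda\alpha$. $\square$

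Note that $C=-e^\top Qe$.

### A.2 Proof of Theorem 2

#### A.2.1 Part (a)

Let $r=m(x)-y$. Since $\mathbb E[r\mid x]=0$,
$$R(f;f)=\mathbb E\big(f(x_f)-m(x)\big)^2+\mathbb Er^2+2\,\mathbb E\big[r\,(f(x_f)-f(x))\big].$$
Condition on $(x,s)$ and apply Lemma 1 with $k=f$, $c=c_s(x,\cdot)$ and $\xi_0=x$. By A1, the last term is nonnegative.

Since $m$ and $y$ take values in $[0,1]$, we also have $R(m;f)\le\mathbb Er^2+2\,\mathbb E|m(x_f)-m(x)|$. Subtracting gives (2). $\square$

#### A.2.2 Part (b)

Write $z=x_{f^*}$, $z'=x_f$, $h=f-f^*$ and $r=f^*(z)-y$. Stability gives $\mathbb E[r\mid z]=0$ and $|r|\le1$. Expanding the squares and subtracting $2\,\mathbb E[rh(z)]=0$ yields
$$R(f;f)-R(f^*;f)=\mathbb E\Big[h(z')^2+2h(z')\big(f^*(z')-f^*(z)\big)+2r\big(h(z')-h(z)\big)\Big].\tag{12}$$

The first-order condition for the response to $f^*$ is
$$x=z-\epsilon aA\nabla f^*(z).\tag{13}$$
Substitute it into the agent's objective under $f$. Up to a term independent of $\xi$, that objective becomes
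$$a\,k_z(\xi)-\frac{|\xi-z|_A^2}{2\epsilon},\qquad k_z(\xi):=f(\xi)-\nabla f^*(z)^\top(\xi-z).$$

Now fix $(z,A)$. For each $a\in[0,1]$, let $\xi_a$ be the response to $f$ of the agent with ability $a$ and natural features (13). Then $\xi_0=z$, and the actual agent has $z'=\xi_a$. Neither $k_z$ nor the recentered cost depends on $a$, so Lemma 1 applies. With $K=k_z(z')-k_z(z)$, the lemma and (3) give
$$|z'-z|^2\le2\epsilon K,\qquad\mathbb E[rK]\ge\gamma^*\,\mathbb EK.\tag{14}$$
The variable $K$ is bounded, because $f$ and $f^*$ are bounded and hence so are all moves.

By Taylor's theorem and (14),
$$|h(z')-h(z)-K|=\big|f^*(z')-f^*(z)-\nabla f^*(z)^\top(z'-z)\big|\le\tfrac\beta2|z'-z|^2\le\beta\epsilon K .$$
The last term of (12) therefore has expectation at least $2(\gamma^*-\beta\epsilon)\,\mathbb EK$. The middle term satisfies
$$2h(z')\big(f^*(z')-f^*(z)\big)\ \ge\ -\tfrac12h(z')^2-2L^2|z'-z|^2\ \ge\ -\tfrac12h(z')^2-4L^2\epsilon K .$$
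Combining these bounds,
$$R(f;f)-R(f^*;f)\ \ge\ \tfrac12\mathbb Eh(z')^2+2\big(\gamma^*-\epsilon(\beta+2L^2)\big)\mathbb EK\ \ge\ \tfrac12\mathbb Eh(z')^2+\gamma^*\,\mathbb EK .$$
The first inequality in (14) now gives (4). $\square$

#### A.2.3 Part (c)

**Step 1: ellipticity.** Write $a=\int_0^1\mathbf 1\{a\ge t\}\,dt$ and condition on $A$. Then A1 and A3 give
$$Q(z)\ \succeq\ \gamma\,\mathbb E[aA\mid x=z]\ \succeq\ q_0I\tag{15}$$
for a constant $q_0>0$. This holds for almost every $z$, and then for every $z$ by continuity. Let $b(z)=\nabla_v\Phi(z,0,0)$. The operator
$$\mathcal Lu=\operatorname{tr}(Q\nabla^2u)+b^\top\nabla u$$
is uniformly elliptic with smooth coefficients.

**Step 2: an inverse bounded uniformly in $\epsilon$.** Fix an integer $n>d/2+2$, and let $\|\cdot\|_n$ be the norm of the Sobolev space $H^n$ on the torus. We use three standard facts about such an operator (Taylor, 2011):

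- Gårding's inequality gives $\langle\mathcal Lu,u\rangle_n\le c_1\|u\|_n^2$.
- Elliptic regularity gives $\|u\|_{n+2}\le c_1(\|\mathcal Lu\|_n+\|u\|_n)$.
- The map $I-\epsilon\mathcal L:H^{n+2}\to H^n$ is Fredholm of index zero.

Let $g=(I-\epsilon\mathcal L)u$. If $\epsilon c_1\le\frac12$, the first fact gives $\|u\|_n\le2\|g\|_n$. Since $\epsilon\mathcal Lu=u-g$, the second then gives
$$\|u\|_{(\epsilon)}:=\|u\|_n+\epsilon\|u\|_{n+2}\ \le\ c_2\|g\|_n,\tag{16}$$
with $c_2$ independent of $\epsilon$. Thus $I-\epsilon\mathcal L$ is injective, and by the third fact it is invertible.

**Step 3: existence.** Put $Jf=(\epsilon\nabla f,\epsilon\nabla^2f)$. By (9) and (10), whenever $\|Jf\|_n$ is small,
$$Gf=m+\epsilon\mathcal Lf+N(Jf).$$
Here $N$ acts by composition with a smooth function of $(z,v,V)$ that vanishes to second order at $(v,V)=0$. The space $H^n$ is an algebra. The mean value formula and Moser's composition estimate (Taylor, 2011, Chapter 13) therefore give, for $Y,Y'$ in a small fixed ball of $H^n$,
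$$\|N(Y)-N(Y')\|_n\le c_3(\|Y\|_n+\|Y'\|_n)\|Y-Y'\|_n .\tag{17}$$

For $f=m+u$, the equation $f=Gf$ is equivalent to
$$u=(I-\epsilon\mathcal L)^{-1}\big[\epsilon\mathcal Lm+N(J(m+u))\big].\tag{18}$$
Consider the closed ball $\|u\|_{(\epsilon)}\le(c_2\|\mathcal Lm\|_n+1)\epsilon$ in $H^{n+2}$. On this ball,
$$\|J(m+u)\|_n=O(\epsilon),\qquad\|J(u-u')\|_n=O(\|u-u'\|_{(\epsilon)}).$$
By (16) and (17), the right side of (18) has $\|\cdot\|_{(\epsilon)}$-norm at most $c_2\|\mathcal Lm\|_n\epsilon+O(\epsilon^2)$, and its Lipschitz constant is $O(\epsilon)$. For small $\epsilon$, it is a contraction of the ball into itself.

Let $u$ be its fixed point and set $f^*=m+u$. Sobolev embedding gives $\|f^*-m\|_{C^2}=O(\epsilon)$. Lemma 2 thus applies to $f^*$, and $f^*=Gf^*$ is stable.

**Step 4: adverse selection persists at equilibrium.** Uniformly in $(z,\tau)$, we have
$$p_{f^*}(z,\tau)=p(z,\tau)(1+O(\epsilon)),$$
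$$f^*(z)-\mathbb E[y\mid x_{f^*}=z,\tau]=m(z)-\mu(z,\tau)+O(\epsilon).$$
Multiply these, and integrate over $\{a\ge t\}$ against $\nu(da\mid A)$. By A1, for almost every $(z,A)$ and all $t>0$, the result is at least
$$(\gamma-O(\epsilon))\int_{a\ge t}p(z,\tau)\,\nu(da\mid A)\ \ge\ \frac\gamma2\int_{a\ge t}p_{f^*}(z,\tau)\,\nu(da\mid A),$$
provided $\epsilon$ is small. This is (3) with $\gamma^*=\gamma/2$. The bounds $L$ and $\beta$ are $O(1)$, so $\gamma^*\ge2\epsilon(\beta+2L^2)$ for small $\epsilon$. Hence (4) holds.

**Step 5: conclusion.** Let $\pi(x)=\mathbb P(a>0\mid x)$, which is positive by A3. Letting $t\downarrow0$ in A1 and averaging over $A$ gives
$$\gamma\pi\ \le\ -\operatorname{Cov}(y,\mathbf 1\{a>0\}\mid x)\ \le\ \pi(1-\pi).$$
So $\mathbb P(a=0\mid x)\ge\gamma$. These agents do not move, and therefore $\mathbb E[(f-f^*)(x_f)^2]\ge\gamma\|f-f^*\|^2$. Inserting this in (4) gives (5).

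If $f$ is stable, the left side of (5) is at most zero, so $\mathcal E(f)=0$. Finally, (6) follows from (1) and (5). $\square$

### A.3 Two lemmas on oscillating predictors

Assume A2 and A3. Let $U$ be a small closed ball on which $C$ has constant sign and $|C|\ge C_0>0$. Fix a nonzero smooth function $\chi$, supported in $U$, with $0\le\chi\le1$. Define
$$k^2=\frac3{C_0},\qquad\theta_0=\frac1{4k^2},\qquad h(z)=\chi(z)\cos\Big(\frac{k\,e^\top z}{\sqrt\epsilon}\Big).\tag{19}$$

**Lemma 3.** *Let $\|g\|_{C^2}=O(1)$ and $f_\theta=g+\theta h$, with $|\theta|\le\theta_0$. For small $\epsilon$, both $\|h\|^2$ and $\mathbb Eh(x_{f_\theta})^2$ are bounded below by a positive constant. Moreover,*
$$\mathbb E\big[(Gf_\theta-Gg)(x_{f_\theta})\,h(x_{f_\theta})\big]=\rho_\theta\,\theta\,\mathbb Eh(x_{f_\theta})^2,$$
*where $|\rho_\theta|\ge2$ and $\rho_\theta$ has the sign of $C$ on $U$.*

*Proof.* We have $\epsilon\nabla h=O(\sqrt\epsilon)$ and $\epsilon\nabla^2h=-k^2h\,ee^\top+O(\sqrt\epsilon)$, while $\epsilon\nabla g$ and $\epsilon\nabla^2g$ are $O(\epsilon)$. Thus $\epsilon\|\nabla^2f_\theta\|_\infty\le\frac12$, and Lemma 2 applies. The lower bounds follow because the densities are bounded below and $\int h^2\to\frac12\int\chi^2$.

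By (9) and the smoothness of $\Phi$, the derivative of $Gf_\theta(z)$ in $\theta$ differs by $O(\sqrt\epsilon)$ from that of $\Phi(z,0,-\theta k^2h(z)ee^\top)$. Integrating in $\theta$ and using (11),
$$Gf_\theta-Gg=\frac{k^2C}{1+\theta k^2\bar\alpha h}\,\theta h+O(\sqrt\epsilon\,|\theta|).$$
On $U$, the fraction has the sign of $C$ and absolute value at least $3/(5/4)=12/5$. Multiply by $h$, take expectations, and absorb the error term. $\square$

**Lemma 4.** *For $\sigma\in\{1,-1\}$, the system*
$$H_1''=-\sigma\frac{H_2}{1+H_2},\qquad H_2''=-\sigma\frac{H_1}{1+H_1}\tag{20}$$
*has nonconstant smooth periodic solutions of arbitrarily small $C^2$ norm. They can be chosen with $H_1\equiv H_2$ if $\sigma=1$, and with $H_1\not\equiv H_2$ if $\sigma=-1$.*

*For constants $\bar\alpha>0$ and $C\ne0$ of sign $\sigma$, the functions $h_i(u)=-(C/\bar\alpha)H_i(u/\sqrt{|C|})$ satisfy*
$$-\frac{Ch_1''}{1-\bar\alpha h_1''}=h_2,\qquad-\frac{Ch_2''}{1-\bar\alpha h_2''}=h_1 .\tag{21}$$

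*Proof.* Let $F(u)=u-\log(1+u)$, so that $F'(u)=u/(1+u)$. For $\sigma=1$, the equation $H''=-F'(H)$ conserves $H'^2/2+F(H)$. This energy has a nondegenerate minimum at the origin, so all nearby orbits are periodic.

For $\sigma=-1$, the system is Hamiltonian, with momenta $P_1,P_2$ and energy $P_1P_2-F(H_1)-F(H_2)$. Its linearization at the origin has eigenvalues $\pm i$ and $\pm1$. Lyapunov's center theorem (Meyer et al., 2009, Chapter 9) states that an equilibrium of a smooth Hamiltonian system with simple eigenvalues $\pm i\omega\neq 0$, and no other eigenvalue in $i\omega\mathbb Z$, is a limit of nonconstant periodic orbits. This gives the required solutions. None of them has $H_1\equiv H_2=H$. Indeed, integrating over a period would then give $-\int H'^2=\int H^2/(1+H)$, which forces $H\equiv0$.

Finally, (20) gives $\bar\alpha h_1''=H_2/(1+H_2)$. Hence $\bar\alpha h_1''/(1-\bar\alpha h_1'')=H_2$, which is the first identity in (21). The second is symmetric. $\square$

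### A.4 Proof of Proposition 1

By (15), $C=-e^\top Qe\le-q_0$ everywhere. Take $e$ to be the first coordinate vector.

**Part (a).** Let $\mathcal F=\{f_\theta=f^*+\theta h:|\theta|\le\theta_0\}$, with $h$ and $\theta_0$ from (19). The risk $R(f_{\theta'};f_\theta)$ is a convex quadratic in $\theta'$. Since $Gf^*=f^*$, Lemma 3 shows that its unconstrained minimizer is
$$\frac{\mathbb E[(Gf_\theta-f^*)(x_{f_\theta})\,h(x_{f_\theta})]}{\mathbb Eh(x_{f_\theta})^2}=\rho_\theta\theta,\qquad\rho_\theta\le-2 .$$
RRM clips this value to $[-\theta_0,\theta_0]$. A nonzero $\theta$ therefore changes sign and at least doubles in size until it reaches an endpoint. From then on it alternates between the endpoints. Their distance $2\theta_0\|h\|$ is bounded below.

**Part (b).** Now $m$, $C$ and $\bar\alpha$ are constants, and $\Phi$ depends only on $V$. Take $h_1,h_2$ from Lemma 4 with $\sigma=-1$, small enough that $|h_i''|\le\frac12$. Let $P$ be their common period. For a positive integer $j$, put
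$$\epsilon=(jP)^{-2},\qquad f_i(z)=m+h_i(z_1/\sqrt\epsilon).$$
These are smooth functions on the torus, with $\epsilon\nabla^2f_i=h_i''\,ee^\top$. Equations (9), (11) and (21) give $Gf_1=f_2$ and $Gf_2=f_1$. The induced densities are positive, so these regression functions are the only continuous risk minimizers. Finally,
$$\|f_1-f_2\|^2=\frac1P\int_0^P(h_1-h_2)^2$$
is positive and independent of $j$. $\square$

### A.5 Proof of Theorem 3

**Part (a).** There are $t>0$ and a set $S$ of pairs $(x,s)$, of positive probability, on which $\mathbb E[(y-m(x))\mathbf 1\{a\ge t\}\mid x,s]>0$. Let $E$ be the event $\{(x,s)\in S,\ a\ge t\}$, and let $\mathcal X_+=\{x:\mathbb P(E\mid x)>0\}$. After removing a null set, $\mathbb E[(y-m(x))\mathbf 1_E\mid x]>0$ on $\mathcal X_+$. On that set we therefore have $\mathbb P(E\mid x)<1$ and
$$\eta(x):=\mathbb E[y\mid x,E]-\mathbb E[y\mid x,E^c]>0 .$$

Let switching on the new feature cost $t\eta(x)$ when $(x,s)\in S$ and $x\in\mathcal X_+$. Give all other changes infinite cost. On $\mathcal X_+$, define
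$$f(x,1)=\mathbb E[y\mid x,E],\qquad f(x,0)=\mathbb E[y\mid x,E^c],$$
and let $f=m$ elsewhere. An agent who can switch gains $(a-t)\eta(x)$ by doing so. If ties are broken in favor of switching, the agents who switch are exactly those in $E$. Hence $f$ is stable, and $f(x_f)>m(x)$ on $E$.

The left side of (2) is at most zero. Its right side is positive, since no move changes $m$.

**Part (b), item 1.** Lemma 2 gives $Gm=m+O(\epsilon)$, so $\operatorname{gap}(m)=O(\epsilon^2)$.

Choose a small closed ball $U$ around $z_0$ on which $C\ge C_0>0$. On $U$ we have $C_0\le C\le\bar\alpha\le1$. Take $H=H_1=H_2$ from Lemma 4 with $\sigma=1$ and $|H''|\le C_0/4$.

Divide the torus into cubes of side $\ell=1/\lceil\epsilon^{-1/6}\rceil$. For each cube $D\subset U$, let $h_D$ be the rescaling of $H$ in Lemma 4, using the values of $C$ and $\bar\alpha$ at the center of $D$. Then $|h_D''|\le\frac14$, and $h_D$ and $h_D'$ are uniformly bounded.

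Let $\chi_D$ be a smooth $[0,1]$-valued cutoff, supported inside $D$, that equals one at distance at least $w\sqrt\epsilon$ from $\partial D$. Choose it so that its first two derivatives are $O(1/(w\sqrt\epsilon))$ and $O(1/(w^2\epsilon))$. Define
$$f_\epsilon(z)=m(z)+\sum_{D\subset U}\chi_D(z)\,h_D\big(e^\top z/\sqrt\epsilon\big).$$
Then $\epsilon\|\nabla^2f_\epsilon\|_\infty\le\frac14+O(1/w)+O(\epsilon)$. Fix the constant $w$ large enough that Lemma 2 applies. There are three kinds of points.

- On cubes not contained in $U$, we have $f_\epsilon=m$, so $Gf_\epsilon-f_\epsilon=O(\epsilon)$.
- In a cube $D\subset U$, at distance more than $w\sqrt\epsilon$ from $\partial D$, we have $\epsilon\nabla f_\epsilon=O(\sqrt\epsilon)$ and $\epsilon\nabla^2f_\epsilon=h_D''\,ee^\top+O(\epsilon)$. The functions $C$ and $\bar\alpha$ vary by $O(\ell)$ on $D$. By (9), (11) and (21), $Gf_\epsilon-f_\epsilon=O(\ell)$.
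- The remaining points have volume $O(\sqrt\epsilon/\ell)$, and $Gf_\epsilon-f_\epsilon=O(1)$ there.

The induced density is bounded, so
$$\operatorname{gap}(f_\epsilon)=O(\ell^2+\sqrt\epsilon/\ell)=O(\epsilon^{1/3}).$$

For small $\epsilon$, the cubes inside $U$ fill at least half of it. Since $\ell/\sqrt\epsilon\to\infty$, the average of $(f_\epsilon-m)^2$ over each such cube is at least $C_0^2\,\overline{H^2}-o(1)$, where $\overline{H^2}>0$ is the mean of $H^2$ over a period. Hence $\|f_\epsilon-m\|$ is bounded below.

**Part (b), item 2.** Apply Lemma 3 on the same ball $U$, with $g=m$. Since $Gm=m+O(\epsilon)$,
$$\dot\theta=2\,\mathbb E\big[(Gf_\theta-f_\theta)(x_{f_\theta})\,h(x_{f_\theta})\big]=2(\rho_\theta-1)\,\theta\,\mathbb Eh(x_{f_\theta})^2+O(\epsilon),$$
where $\rho_\theta\ge2$. For a large enough constant $b_0$ and some $c'>0$, this gives $\frac{d}{dt}|\theta|\ge c'|\theta|$ whenever $b_0\epsilon\le|\theta|\le\theta_0$. $\square$

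### A.6 Proof of Theorem 4

We combine the analysis of Zinkevich (2003) with near-linearity, as in Cao and Gu (2019). Let $\ell_t(\theta)=(f_\theta(z_t)-y_t)^2$. On $\Theta$, we have $\|\nabla\ell_t\|\le2M\Gamma$ and $\nabla^2\ell_t\succeq-2M\Lambda I$. Therefore
$$\ell_t(\theta_t)-\ell_t(\theta^\circ)\le\langle\nabla\ell_t(\theta_t),\theta_t-\theta^\circ\rangle+4M\Lambda B^2 .$$
Let $\eta$ be the step size. Projection onto $\Theta$ is nonexpansive, so
$$\langle\nabla\ell_t(\theta_t),\theta_t-\theta^\circ\rangle\le\frac{\|\theta_t-\theta^\circ\|^2-\|\theta_{t+1}-\theta^\circ\|^2}{2\eta}+2\eta M^2\Gamma^2 .$$
The sum of the right side over $t\le T$ is at most $2M\Gamma B\sqrt T$. Also, $\ell_t(\theta^\circ)\le(f^*(z_t)-y_t)^2+3\kappa$. Hence
$$\operatorname{Reg}_T(f^*)\le2M\Gamma B\sqrt T+T(4M\Lambda B^2+3\kappa),$$
and (7) follows from (6).

For the two-layer network, $|\phi|=1$ and $|\tanh'|,|\tanh''|\le1$. This gives $\Gamma=1$. The Hessian in $\theta$ is block diagonal, which gives $\Lambda=W^{-1/2}$. The paired initialization has $f_{\theta_1}=0$, so we can take $M=B+1$.

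It remains to find $\theta^\circ$. The map $\phi$ is injective and has a constant coordinate, and $\tanh'$ is continuous and not a polynomial. By Leshno et al. (1993), the functions $\tanh'(w^\top\phi(\cdot))$ span a dense subspace of the continuous functions on the torus. Approximate $f^*$ by a finite combination of them, and replace each term by its Gaussian average over a small ball of weights. This gives a bounded function $\psi$ such that, for standard Gaussian $w$,
$$\sup_x\big|\mathbb E_w[\psi(w)\tanh'(w^\top\phi(x))]-f^*(x)\big|\le\kappa/3 .$$

Obtain $\theta^\circ$ by adding $(-1)^j\psi(w_j)\sqrt{(d+1)/W}$ to the first coordinate of each initial weight $w_j$. Then $\|\theta^\circ-\theta_1\|\le B:=\sqrt{d+1}\,\|\psi\|_\infty$. By Taylor's theorem,
$$\sup_x\Big|f_{\theta^\circ}(x)-\frac1W\sum_{j=1}^W\psi(w_j)\tanh'(w_j^\top\phi(x))\Big|\le\frac{B^2}{2\sqrt W}.$$
By the law of large numbers in the space of continuous functions, the average converges uniformly to its expectation. Thus $\|f_{\theta^\circ}-f^*\|_\infty\le\kappa$ with probability tending to one as $W\to\infty$. $\square$
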